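# The Price of Near Convexity in Deep Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep online learning reduces to online convex optimization on any parameter set over which the losses are nearly convex. The guarantee is informative when that set also has large interpolation dimension, meaning that it fits arbitrary bounded labels on every separated set of $k$ inputs. We ask how much of a network's interpolation dimension is compatible with near convexity.

For inputs in dimension $p$, the answer is a $1/p$ fraction, up to logarithmic factors. A topological argument shows that every nearly convex model needs about $kp/2$ parameters. Our main result is that deep ReLU networks with Gaussian weights and a rescaled, mirrored last layer meet this bound. At constant depth and width $\tilde O(\sqrt{kp}+p^3)$, a single random draw gives a nearly convex parameter set that interpolates all separated data sets. The set has an explicit radius, which yields agnostic regret bounds at the smallest possible width and the minimax rate $\tilde O(\sqrt{kT})$ at larger widths.

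## 1 Introduction

Chen, Minasyan, Lee and Hazan (2021) showed how to run any online convex optimization algorithm over a neural network. Their reduction asks two things of a convex parameter set. The losses must be *nearly convex* on it, so that regret can be controlled. It must also have large *interpolation dimension*, so that the best network in it is worth competing with.

These requirements pull in opposite directions. An unrestricted network of width $m$ interpolates $\Omega(m^2)$ points. The parameter set of Chen et al. is only guaranteed to interpolate about $m^{1/36}$, and they ask for tighter bounds. This suggests a more basic question, which does not depend on their choice of set:

> *What is the largest interpolation dimension of a nearly convex family of networks of a given size?*

Our contributions are as follows.

- **A limit on the reduction.** Any nearly convex family of interpolation dimension $k$ on the sphere in $\mathbb R^p$ has at least $\lfloor k/2\rfloor(p-1)$ parameters, whatever its architecture (Theorem 3.2).

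- **Gaussian networks attain the limit.** Width $\tilde O(\sqrt{kp}+p^3)$ suffices at any fixed depth $H\ge4$ (Theorem 3.1). Over a polynomial range of $p$, the answer to the question is therefore $\tilde\Theta(m^2/p)$ (Corollary 3.3).

- **Regret bounds.** Against the resulting class, online gradient descent has regret
$$\tilde O\Big(\big(\sqrt k+\tfrac k{\sqrt m}\big)\sqrt T+\big(\tfrac pm+\tfrac{kp}{m^2}\big)T\Big).$$
The bound of Chen et al., for their class of interpolation dimension $k$, is $\tilde O(k^3\sqrt T+k^4T/m^{1/6})$.

### 1.1 One initialization for every data set

Interpolation dimension quantifies over all data sets, including those chosen after the weights are drawn. This is the source of both the factor $p$ and the difficulty of the proof.

At inverse-polynomial resolution there are $e^{\tilde O(kp)}$ data sets, but a layer has only $m$ independent neurons. For a union bound to work at $m^2\approx kp$, each neuron should fail with probability about $e^{-m}$. This is false: a ReLU neuron can be inactive on a whole cluster of inputs with much larger probability.

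We therefore count only neurons that have many inputs very close to their kink. Such neurons exist for every data set. Their activations on those inputs behave like independent bits, which supplies the exponentially small probability.

### 1.2 Related work

**Overparametrized networks.** Chen et al. obtain interpolation from Allen-Zhu, Li and Song (2019). Later work bounds the least eigenvalue of the tangent kernel at width nearly linear in $k$, for random data (Nguyen, Mondelli and Montúfar, 2021) and for a fixed separated data set (Karhadkar, Murray and Montúfar, 2024). Bombari, Amani and Mondelli (2022) reach width $\tilde O(\sqrt k)$ for smooth activations and i.i.d. high-dimensional data. In all these arguments the data are independent of the initialization, and near convexity over the whole sphere at those smaller widths is not addressed. Our last layer uses the output scaling of Chizat, Oyallon and Bach (2019), together with mirroring as in Chen et al. and Bombari et al.

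**Memorization.** Yun, Sra and Jadbabaie (2019) fit $k$ real labels at width $O(\sqrt k)$. Smaller deep networks suffice for finite label sets (Vardi, Yehudai and Shamir, 2022; Yang and Yang, 2026). These constructions place no convexity requirement on the parameter set.

**Topology and random matrices.** Our lower bound adapts the classical dimension bound for $k$-regular maps (Boltyanskii, Ryshkov and Shashkin, 1960; see Blagojević, Lück and Ziegler, 2016) to separated inputs and approximately affine models. The main work is the matching upper bound. It follows the small-ball and net strategy of Rudelson and Vershynin (2008). It also borrows Maurey's sampling argument, the use of minors in volume sampling (Deshpande et al., 2006), and counting arguments for random hyperplanes in the spirit of Plan and Vershynin (2014).

## 2 Preliminaries

### 2.1 Deep networks and the interpolation dimension

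**Networks.** Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^p$, with $p\ge2$, and $\sigma$ is the ReLU. Fix $H\ge4$ and set
$$x^0=Ax,\qquad x^h=\sigma(\theta^hx^{h-1})\quad(1\le h<H),\qquad \phi(x)=x^{H-1}.$$
As in Chen et al., $A\in\mathbb R^{m\times p}$ and $\theta^h\in\mathbb R^{m\times m}$ have independent $N(0,2/m)$ entries. The last hidden layer consists of $m$ mirrored pairs:
$$f(\Delta;x)=\frac1{\sqrt m}\sum_{r=1}^m\Big[\sigma\big((\alpha w_r+\Delta_r)\cdot\phi(x)\big)-\sigma\big(\alpha w_r\cdot\phi(x)\big)\Big].\tag{2.1}$$
Here the $w_r\sim N(0,I_m)$ are independent, $\alpha=m^4$, and $\Delta\in\mathbb R^{m\times m}$ is trained. Gradients may use any value $\sigma'(0)\in[0,1]$.

**Definition 2.1.** A class has interpolation dimension $\mathcal I_\gamma\ge k$ if, on every set of at most $k$ points of $\mathbb S$ with pairwise distances at least $\gamma$, it fits every labeling with values in $[-1,1]$.

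For compact parameter sets, fitting exactly and fitting to arbitrary precision are equivalent.

### 2.2 Online nearly convex optimization

**Definition 2.2.** Let $\Theta\subset\mathbb R^W$ be compact and convex, and let $f$ be continuous on $\Theta\times\mathbb S$. The family is *$\varepsilon$-nearly convex* if
$$|f(\theta;x)-f(\theta';x)-\nabla f(\theta';x)\cdot(\theta-\theta')|\le\varepsilon\qquad\text{for all }\theta,\theta'\in\Theta,\ x\in\mathbb S.$$

This holds exactly when $\ell(f(\cdot;x))$ is $\varepsilon L$-nearly convex in the sense of Chen et al. for every convex $L$-Lipschitz loss $\ell$. Necessity follows from $\ell(s)=\pm s$, and sufficiency from the convexity of $\ell$.

In round $t$ the learner plays $\theta_t$ and suffers $\ell_t(f(\theta_t;x_t))$ for such a loss $\ell_t$. Regret is measured against the best fixed $\theta\in\Theta$.

**Lemma 2.1** (Chen et al., Corollary A.1). *If the family is $\varepsilon$-nearly convex, $\Theta$ has radius $R$, and $\|\nabla f\|\le G$, then projected online gradient descent (OGD) has regret at most $3LGR\sqrt T+\varepsilon LT$.*

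Throughout, $\Lambda=(\log m)/\gamma$, and $\tilde O$ hides powers of $\Lambda$. Constants $c,C>0$ depend only on $H$, and $m$ exceeds a constant depending on $H$.

## 3 The price of near convexity: main result

**Theorem 3.1.** *There is a constant $C_0=C_0(H)$ with the following property. Let $\gamma,\varepsilon\in(0,1)$ and suppose that*
$$m\ge\Lambda^{C_0}\Big(p^3+\frac p\varepsilon+\sqrt{\frac{kp}\varepsilon}\Big).\tag{3.1}$$
*Put $R=\Lambda^{C_0}(\sqrt k+k/\sqrt m)$. With probability at least $1-1/m$, the network (2.1) with the convex set $\Theta\subset\{\|\Delta\|_F\le R\}$ defined in (4.1) satisfies:*

- *its interpolation dimension is $\mathcal I_\gamma\ge k$;*
- *it is $\varepsilon$-nearly convex;*
- *OGD has regret at most $6LR\sqrt T+\varepsilon LT$ on every sequence of inputs and losses.*

Taking the smallest $\varepsilon$ allowed by (3.1) gives the bound in the introduction. In particular, width $\tilde O(k+p^3+p\sqrt{T/k})$ gives regret $\tilde O(L\sqrt{kT})$.

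This rate is optimal for $T\ge k$. Present each of $k$ separated points $\lfloor T/k\rfloor$ times, with losses $s\mapsto\pm Ls$ and independent random signs. Every learner has expected loss zero, while a class with $\mathcal I_\gamma\ge k$ achieves $-\Omega(L\sqrt{kT})$.

**Theorem 3.2.** *Let $\gamma\le1/6$, $\varepsilon<1$ and $\lfloor k/2\rfloor\le(3\gamma)^{-(p-1)}$. Every $\varepsilon$-nearly convex family with $W$ parameters and $\mathcal I_\gamma\ge k$ has*
$$W\ge\lfloor k/2\rfloor(p-1).$$

**Corollary 3.3.** *Fix $H\ge4$, $\gamma\le1/6$ and $\varepsilon\in(0,1)$, and let $3\log_2m\le p\le m^{1/4}$. Allow arbitrary weights in all $H$ hidden layers of (2.1). The whole architecture has $\mathcal I_\gamma=\Omega(m^2)$. The largest interpolation dimension of an $\varepsilon$-nearly convex family in it is $\tilde\Theta(m^2/p)$.*

## 4 Interpolation at Gaussian initialization

Assume (3.1) with $C_0$ sufficiently large. Fix an $m^{-10}$-net $\mathcal N$ of $\mathbb S$ with $\log|\mathcal N|\le11p\log m$. Call a subset of $\mathcal N$ *separated* if its pairwise distances are at least $\gamma/2$. Write
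$$z_r(x)=w_r\cdot\phi(x),\qquad g_r(x)=\mathbf 1\{z_r(x)>0\},\qquad \bar f(\Delta;x)=\frac1{\sqrt m}\sum_rg_r(x)\,\Delta_r\cdot\phi(x).$$
With $Q=\lceil p\Lambda^2\rceil$, the parameter set is
$$\Theta=\Big\{\Delta:\ \|\Delta\|_F\le R,\ \ \frac1{\sqrt m}\sum_{r\in Z}|\Delta_r\cdot\phi(x)|\le\frac\varepsilon8\ \text{ for all }x\in\mathcal N,\ |Z|\le Q\Big\}.\tag{4.1}$$
The second constraint prevents any $Q$ neurons from having much influence on one input.

**Proof structure.** The argument has four parts.

1. **Features:** separated inputs have features of almost full rank (Lemma 4.1).
2. **Small-ball estimate:** many neurons have many inputs near their kink, and such neurons are strongly anti-concentrated (Lemmas 4.2 and 4.3).
3. **Expressivity:** the linear model $\bar f$ interpolates every data set (Lemma 4.4).
4. **Near convexity:** $f$ and its gradient agree with $\bar f$ on $\Theta$ (Lemma 4.5).

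Let $\Phi_S$ be the matrix with rows $\phi(x)$, $x\in S$, and put $\mu=C\sqrt{p\log m/m}$. We have not optimized the powers of $\Lambda$.

**Lemma 4.1.** *With probability at least $1-m^{-2}$ over the first $H-1$ layers:*

*(a) The map $\phi$ is $C$-Lipschitz and $1\le\|\phi\|\le2$. For separated $x\ne x'$, the cosine between $\phi(x)$ and $\phi(x')$ lies in $[0,1-c\gamma^2]$.*

*(b) For every separated $S$ with $|S|\le\Lambda^{-150}m$, at most $2\Lambda^{-64}|S|$ singular values of $\Phi_S$ are smaller than $\Lambda^{-11}$.*

From now on we condition on this event.

**Lemma 4.2.** *With probability at least $1-m^{-2}$, all $\|w_r\|\le2\sqrt m$ and the following hold for a constant $c_1>0$.*

*(a) For $x\in\mathcal N$ and $\eta\ge1/m$, at most $4\eta m+Q/2$ neurons have $|z_r(x)|\le\eta$.*

*(b) Let $\eta\in[Q/m,\Lambda^{-13}]$ be a power of two, and let $I$ be separated with $|I|\ge1/\eta$. At least $c_1\gamma m$ neurons have $|z_r(x)|\le\eta$ for at least $\eta|I|/16$ points $x\in I$.*

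*(c) The quantity $m^{-1}\sum_rg_r(x)\sin(\Lambda^2z_r(x'))$ is at least $c\Lambda^{-2}$ for $x=x'\in\mathcal N$. It is at most $\mu$ in absolute value for separated $x\ne x'$.*

The next lemma is the central estimate. For a separated set $X$ with $|X|\le m^2$ and coefficients $\lambda\in\mathbb R^X$, define
$$F_\lambda(w)=\sum_{x\in X}\lambda_x\mathbf 1\{w\cdot\phi(x)>0\}\,\phi(x).$$

**Lemma 4.3.** *Let $a>0$ and $I\subset X$ satisfy $a\le|\lambda_x|\le2a$ on $I$. Let $\Lambda^4\le t\le\Lambda^{-220}m$ and $0<\eta\le\Lambda^{-13}$. Call $w$ regular if*
$$\#\{x\in I:|w\cdot\phi(x)|\le\eta\}\ge t\qquad\text{and}\qquad\sum_{x:\,|w\cdot\phi(x)|\le\Lambda^{14}\eta}|\lambda_x|\le\Lambda^{16}at.$$
*Then, for $w\sim N(0,I_m)$ and every fixed $v\in\mathbb R^m$,*
$$\mathbb P\big(w\text{ is regular and }\|F_\lambda(w)-v\|\le\Lambda^{-13}a\sqrt t\big)\le e^{-t/3}.$$

**Lemma 4.4.** *With probability at least $1-2m^{-2}$, the conclusions of Lemma 4.2 hold and, for every separated $X$ with $|X|\le k$ and every $\lambda\in\mathbb R^X$,*
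$$\max_{\Delta\in\Theta}\sum_{x\in X}\lambda_x\bar f(\Delta;x)\ge2\|\lambda\|_1.$$

**Lemma 4.5.** *On the event of Lemma 4.2, let $x\in\mathbb S$ and let $\tilde x\in\mathcal N$ be a nearest net point. For all $\Delta,\Delta'\in\Theta$, both $f(\Delta;x)$ and $\nabla f(\Delta';x)\cdot\Delta$ are within $\varepsilon/4$ of $\bar f(\Delta;\tilde x)$.*

**An efficient variant.** Projection onto $\Theta$ can be avoided. Put
$$P_t(\Delta)=m^{-1/2}\sum_{r:\,|z_r(x_t)|\le1/(2m)}|\Delta_r\cdot\phi(x_t)|.$$
The proof of Lemma 4.5 shows that $|f-\bar f|\le P_t$ at $x_t$ on the ball $\|\Delta\|_F\le R$, and that $P_t\le\varepsilon/4$ on $\Theta$. The surrogate $\ell_t(\bar f(\Delta;x_t))+LP_t(\Delta)$ is convex and $4L$-Lipschitz. It dominates the true loss on the ball and exceeds it by at most $\varepsilon L/2$ on $\Theta$. Running OGD on these surrogates over the ball therefore takes polynomial time and has regret $O(LR\sqrt T+\varepsilon LT)$ against $\Theta$.

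## 5 Conclusion and Future Work

Near convexity reduces the interpolation dimension of a deep ReLU network by a factor of the input dimension. Up to logarithms nothing more is lost, even when the frozen weights are Gaussian.

Several questions remain. Our regret bound is minimax optimal in $k$ only once the width is at least about $k$. Can the factor $\sqrt{k/m}$ be removed at smaller widths? We also do not know whether the additive $p^3$, the large scale $\alpha$, or four hidden layers are needed. The optimal dependence on $\gamma$ and $\varepsilon$ is open.

## A Proofs for Section 3

**Proof of Theorem 3.1.** Work on the events of Lemmas 4.1 and 4.4. Four applications of Lemma 4.5 and the linearity of $\bar f$ give $\varepsilon$-near convexity. Since $\|\nabla f\|_F\le2$, Lemma 2.1 gives the regret bound.

Let $x_1,\dots,x_n$, with $n\le k$, have pairwise distances at least $\gamma$. Their nearest net points are separated. By Lemma 4.4 and the separating hyperplane theorem, the image of $\Theta$ under $\Delta\mapsto(\bar f(\Delta;\tilde x_i))_i$ contains $[-2,2]^n$.

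Choose a preimage of each vertex of this cube and interpolate multilinearly. This gives a continuous map $y\mapsto\Delta(y)\in\Theta$ with $\bar f(\Delta(y);\tilde x_i)=y_i$. For labels $y^*\in[-1,1]^n$, Lemma 4.5 shows that
$$y\longmapsto y^*+y-\big(f(\Delta(y);x_i)\big)_i$$
maps the cube into itself. A Brouwer fixed point gives a network that fits $y^*$ exactly. ∎

**Proof of Theorem 3.2.** Fix $\varepsilon<\varepsilon'<1$. For each $x$, the function $f(\cdot;x)$ is within $\varepsilon$ of an affine function on $\Theta$. By uniform continuity and a partition of unity on $\mathbb S$, there are continuous maps $\beta:\mathbb S\to\mathbb R$ and $\Psi:\mathbb S\to\mathbb R^W$ with
$$|f(\theta;x)-\beta(x)-\Psi(x)\cdot\theta|\le\varepsilon'.$$

Put $q=\lfloor k/2\rfloor$. A cap of chordal radius $3\gamma$ has normalized area at most $(3\gamma)^{p-1}$, so there are points $e_1,\dots,e_q\in\mathbb S$ with pairwise distances at least $3\gamma$. For nonzero $v_i\perp e_i$, set
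$$x_i^\pm=\sqrt{1-\gamma^2/4}\;e_i\pm\frac\gamma2\frac{v_i}{\|v_i\|}.$$
All these points have pairwise distances at least $\gamma$. The map
$$(v_1,\dots,v_q)\longmapsto\sum_i\|v_i\|\big(\Psi(x_i^+)-\Psi(x_i^-)\big),$$
with terms for $v_i=0$ omitted, is continuous and odd on the unit sphere of a space of dimension $q(p-1)$.

If $W<q(p-1)$, the Borsuk–Ulam theorem gives a zero of this map. At that zero, the quantity
$$\sum_i\|v_i\|\big(f(\theta;x_i^+)-f(\theta;x_i^-)\big)$$
stays within $2\varepsilon'\sum_i\|v_i\|$ of a constant as $\theta$ varies. Interpolation forces it to take both values $\pm2\sum_i\|v_i\|$, a contradiction. ∎

**Proof of Corollary 3.3.** The architecture has $W\le(H+1)m^2$ hidden weights, and $W+1\le2^{p-1}$. Theorem 3.2 gives $\mathcal I_\gamma=O(m^2/p)$ for nearly convex families. Theorem 3.1 attains this up to logarithms.

For the whole architecture we use Theorem 3.1 of Yun et al.: a ReLU network with biases and two hidden layers of width $d$ fits any labels in $[-1,1]$ on $4\lfloor d/4\rfloor^2$ distinct points. Apply it with $d=m-1$ to the points $x_i/\|x_i\|_1$ and labels $y_i/\|x_i\|_1$.

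Since $A$ has full column rank almost surely, our first layer can compute $\sigma(\pm x)$, and hence $x$ and $\|x\|_1$. The next two layers simulate the network of Yun et al., with each bias multiplied by $\|x\|_1$. By homogeneity its output on $x_i$ is $y_i$. The remaining layers pass on the positive and negative parts of this output. ∎

## B Proofs for Section 4

Besides the Bernstein and Chernoff bounds, we use three standard facts.

- **Convex concentration** (Boucheron et al., Theorem 6.10). A convex $1$-Lipschitz function of independent $[-1,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/8}$.
- **Sudakov's inequality** (Ledoux and Talagrand, Chapter 3). If $\mathbb E\sup_{Y\in K}\langle G,Y\rangle\le\omega$ for a standard Gaussian $G$, then $K$ is covered by $\exp(C\omega^2/\delta^2)$ Euclidean balls of radius $\delta$.
- **Symmetrization and contraction** (ibid., Chapters 4 and 6). For i.i.d. vectors $\varphi_1,\dots,\varphi_N$ of norm at most $2$,
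$$\mathbb E\sup_{\|v\|\le1}\Big(\mathbb E|\varphi_1\cdot v|-\frac1N\sum_j|\varphi_j\cdot v|\Big)\le\frac4{\sqrt N}.$$

### B.1 The frozen features

**Proof of Lemma 4.1.** Each of the finitely many events below fails with probability at most $m^{-3}$, conditionally on the preceding layers.

*Step 1: norms and angles.* All weight matrices have operator norm at most $3$, which gives the Lipschitz bound. By Bernstein's inequality and a union bound over pairs in $\mathcal N$, the quantities $\|x^h\|^2$ and $\|x^h-x'^h\|^2$ are within $\mu$ of their conditional means.

For $h=0$ these means are $2$ and $2\|x-x'\|^2$. For $h\ge1$ the first is $\|x^{h-1}\|^2$. The second is at least $\frac12\|x^{h-1}-x'^{h-1}\|^2$, by symmetry and the identity $s=\sigma(s)-\sigma(-s)$. Since $\mu\ll\gamma^2$ and activations are nonnegative, the norm and angle claims of (a) hold at every layer $1\le h\le H-1$.

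*Step 2: dual vectors.* For $h\in\{H-2,H-1\}$, let $z^h(x)=\sqrt{m/2}\,\theta^hx^{h-1}$ and define, coordinatewise,
$$\psi^h(x)=m^{-1/2}\cos\big(\Xi_hz^h(x)\big),\qquad \Xi_{H-2}=\Lambda^2,\quad\Xi_{H-1}=\Lambda^5.$$
For a centered Gaussian $z$ with variance in $[1,4]$ and density $\rho$, integration by parts gives
$$\mathbb E[\sigma(z)\cos\Xi z]=-\rho(0)\Xi^{-2}+O(\Xi^{-3}).$$
For separated $x\ne x'$, the conditional variance of $z_r^h(x')$ given $z_r^h(x)$ is at least $c\gamma^2$. So the conditional mean of $\cos(\Xi_hz^h_r(x'))$ has size at most $e^{-c\Xi_h^2\gamma^2}\le m^{-10}$. Concentration and a union bound give
$$|\langle x^h,\psi^h(x)\rangle|\ge c\,\Xi_h^{-2},\qquad|\langle x^h,\psi^h(x')\rangle|\le\mu,\qquad|\langle\psi^h(x),\psi^h(x')\rangle|\le\mu.\tag{B.1}$$

Take $h=H-2$ and a separated set of at most $2p$ points. By (3.1), $p\mu\ll\Lambda^{-4}$. The matrix of inner products between activations and dual vectors therefore has least singular value at least $c\Lambda^{-4}$, and the matrix of dual vectors has norm at most $\sqrt2$. It follows that the Gram matrix of the vectors $x^{H-2}$ on this set dominates $c\Lambda^{-8}I$.

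*Step 3: minors.* Let $\Psi_S$ have rows $\psi^{H-1}(x)$, and let $U$ stand for either $\Phi$ or $\Psi$. Take disjoint $p$-point sets $X,Y$ with separated union.

By Step 2, the preactivations $z^{H-1}$ on $X\cup Y$ can be written as a Gaussian term plus independent noise with i.i.d. $N(0,c\Lambda^{-8})$ entries. Condition on everything except the noise on $Y$. Then $U_X$ is fixed, and $\sqrt m\,\Psi_Y$ has independent entries in $[-1,1]$ whose means have size at most $e^{-c\Lambda^2}\le m^{-10}$.

Put $B=(I+U_XU_X^\top)^{-1/2}$, so that $\|BU_X\|_{\rm op}\le1$. The norm $\|BU_X\Psi_Y^\top\|_F$ has mean at most $2p/\sqrt m$. It is a convex $m^{-1/2}$-Lipschitz function of those entries. Convex concentration and a union bound over $|\mathcal N|^{2p}$ choices bound it by $Cp\sqrt{\log m/m}$ for all $X,Y$.

The arithmetic–geometric mean inequality gives $\det B^{-1}\le5^{p/2}$, and then
$$|\det(U_X\Psi_Y^\top)|\le(C\mu)^p.\tag{B.2}$$

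*Step 4: nuclear norms.* Let $S$ be separated with $|S|=s$, and let $X,Y$ partition $S$. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $U_X\Psi_Y^\top$. By (B.1), $\sum_{j\le p}\tau_j\le\sqrt p\,s\mu$. For $j>p$, Cauchy–Binet and (B.2) give
$$\binom jp\tau_j^{2p}\le\binom sp^2(C\mu)^{2p},\qquad\text{so}\qquad\tau_j\le\frac{Cs\mu}{\sqrt{jp}}.$$
The nuclear norm of $U_X\Psi_Y^\top$ is thus at most
$$D=Cs(p+\sqrt s)\sqrt{\log m/m}.$$
The off-diagonal part of $U_S\Psi_S^\top$ is four times the average of these blocks, padded with zeros, over all partitions. Its nuclear norm is therefore at most $4D$.

The diagonal entries of $\Phi_S\Psi_S^\top$ have size at least $c\Lambda^{-10}$. So all but $C\Lambda^{10}D$ of its singular values are at least $c\Lambda^{-10}/2$. Similarly, all but $4D$ singular values of $\Psi_S$ are at most $\sqrt2$.

Now use the inequality $\tau_{i+j-1}(\Phi\Psi^\top)\le\tau_i(\Phi)\tau_j(\Psi)$. It shows that at most $\Lambda^{11}s(p+\sqrt s)/\sqrt m$ singular values of $\Phi_S$ are below $\Lambda^{-11}$. This proves (b). ∎

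### B.2 Neurons near their kink

**Proof of Lemma 4.2.** The bound on $\|w_r\|$ is standard. We have $\mathbb P(|z_r(x)|\le\eta)\le\eta$. Part (a) follows from Bernstein's inequality and a union bound over $\mathcal N$ and dyadic $\eta$.

Part (c) follows as in Step 2 above, using
$$\mathbb E[\mathbf 1\{z>0\}\sin\Xi z]=\rho(0)\Xi^{-1}+O(\Xi^{-2}).$$

For (b), one point satisfies $|z_r(x)|\le\eta$ with probability at least $\eta/3$. Two separated points both do so with probability at most $C\eta^2/\gamma$. Take $s=\lfloor c\gamma/\eta\rfloor$ with $c$ small. By inclusion–exclusion, a neuron has $|z_r|\le\eta$ somewhere on a given separated $s$-set with probability at least $s\eta/4$.

By Chernoff's bound, at least $s\eta m/8$ neurons do so, except with probability $e^{-s\eta m/32}$. Since $\eta m\ge Q$, this holds for all separated $s$-sets simultaneously.

Let $N_r=\#\{x\in I:|z_r(x)|\le\eta\}$. Averaging over the $s$-subsets of $I$ gives
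$$\sum_r\min\{1,\,sN_r/|I|\}\ge s\eta m/8.$$
Neurons with $N_r<\eta|I|/16$ contribute at most half of the right side. At least $s\eta m/16\ge c_1\gamma m$ neurons remain. ∎

**Proof of Lemma 4.3.** We condition on most of $w$, count the activation patterns that can put $F_\lambda(w)$ near $v$, and bound the probability of each.

*Step 1: fixing most activations.* Put $\tau=\eta\log m$ and $\nu=\Lambda^{11}\tau\le1/2$. Write $w=u+\nu\xi$, where $u\sim N(0,(1-\nu^2)I)$ and $\xi\sim N(0,I)$ are independent.

The vector $u-(1-\nu^2)w$ is independent of $w$ and has covariance at most $\nu^2I$. Hence the event
$$\mathcal B=\big\{|u\cdot\phi(x)-(1-\nu^2)\,w\cdot\phi(x)|\le\nu\log m\ \text{ for all }x\in X\big\}$$
is independent of $w$ and has probability at least $1/2$. At the cost of a factor $2$, we may intersect the event of the lemma with $\mathcal B$.

Fix $u$, and put
$$J=\{x\in X:|u\cdot\phi(x)|\le2\nu\log m\},\qquad S=J\cap I.$$
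On $\mathcal B$, three things hold:

- the activations outside $J$ are determined by $u$;
- $J$ contains every point with $|w\cdot\phi(x)|\le\eta$;
- every point of $J$ has $|w\cdot\phi(x)|\le4\nu\log m\le\Lambda^{14}\eta$.

By regularity we may therefore assume that $\sum_{x\in J}|\lambda_x|\le\Lambda^{16}at$. In particular $|S|\le\Lambda^{16}t$.

*Step 2: few patterns are admissible.* Sample $N=\lceil\Lambda^{60}t\rceil$ points from $J\setminus S$ with probabilities proportional to $|\lambda_x|$. If these weights all vanish, take the empty sample. By the contraction bound, some sample $S'$ satisfies
$$\sum_{x\in J\setminus S}|\lambda_x|\,|\phi(x)\cdot e|\le\frac{4\Lambda^{16}at}{\sqrt N}\le\Lambda^{-13}a\sqrt t$$
for every unit vector $e$ orthogonal to $\phi(S')$. Thus any change of activations on $J\setminus S$ changes $F_\lambda$ by a vector within $\Lambda^{-13}a\sqrt t$ of the span of $\phi(S')$.

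Call a pattern $g\in\{0,1\}^S$ *admissible* if some activations on $J\setminus S$ then put $F_\lambda$ within $\Lambda^{-13}a\sqrt t$ of $v$. Fix one admissible $g^0$, if there is one. For any admissible $g$, put $d_x=\lambda_x(g_x-g_x^0)$. There is $d'\in\mathbb R^{S'}$ with
$$\|\Phi_{S\cup S'}^\top(d,d')\|\le3\Lambda^{-13}a\sqrt t.$$

Since $|S\cup S'|\le2\Lambda^{60}t$, Lemma 4.1(b) applies. It shows that $d$ lies within $3\Lambda^{-2}a\sqrt t$ of a fixed subspace of $\mathbb R^S$ of dimension at most $b=4\Lambda^{-4}t$.

As $\|d\|\le2a\sqrt{|S|}$, the projections of these vectors onto that subspace have an $a$-net of size at most $m^b$. Two patterns assigned to the same net point differ in at most
$$4(1+3\Lambda^{-2}\sqrt t)^2\le80\Lambda^{-4}t$$
coordinates. There are therefore at most $m^{84\Lambda^{-4}t}$ admissible patterns.

*Step 3: each pattern is unlikely.* Given $u$, let $z=\Phi_Su+\nu\Phi_S\xi$. Fix a pattern $g$ and put $s_x=2g_x-1$. Let $\mathcal E$ be the event that $s_xz_x\ge0$ for all $x\in S$, and that $|z_x|\le\eta$ for at least $t$ of them.

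Let $\Pi$ project onto the left singular vectors of $\Phi_S$ with singular value below $\Lambda^{-11}$. Its rank is at most $b$. For an independent standard Gaussian $\zeta$, put $z'=z+\tau\Pi\zeta$. The covariance of $z'$ dominates $\tau^2I$, and
$$\mathbb P(\|\tau\Pi\zeta\|\le\eta)\ge m^{-b}.$$
Hence $\mathbb P(\mathcal E)\le m^b\,\mathbb P(\mathcal E')$, where $\mathcal E'$ says that $s_xz'_x\ge-\eta$ for all $x\in S$, and $s_xz_x'\le2\eta$ for at least $t$ of them.

Write $z'$ as a Gaussian vector plus independent $N(0,\tau^2I)$ noise, and condition on the first term. The variables $s_xz'_x$ are now independent, each of the form $Z\sim N(M,\tau^2)$.

If $|M|\le\tau\log m/10$, comparing densities under a shift by $3\eta$ gives
$$\mathbb P(Z<-\eta)\ge\tfrac12\mathbb P(-\eta\le Z\le2\eta).$$
Otherwise $\mathbb P(-\eta\le Z\le2\eta)\le1/m$. In both cases
$$\mathbb E\Big[\mathbf 1\{Z\ge-\eta\}\,(3/2)^{\mathbf 1\{Z\le2\eta\}}\Big]\le1+1/m.$$
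Multiplying over $|S|\le m$ coordinates gives $\mathbb P(\mathcal E')\le3(2/3)^t$.

Together, the three steps bound the probability in the lemma by
$$6\,m^{88\Lambda^{-4}t}(2/3)^t\le e^{-t/3}.\qquad∎$$

### B.3 All data sets at once

**Proof of Lemma 4.4.** Let $Y(\lambda)$ be the matrix with rows $F_\lambda(w_r)/\sqrt m$, so that
$$\sum_x\lambda_x\bar f(\Delta;x)=\langle\Delta,Y(\lambda)\rangle.$$
Normalize $\|\lambda\|_1=1$. Coefficients smaller than $1/(2k)$ have total mass at most $1/2$. So there is a power of two $a\ge1/(4k)$ such that the set $I=\{x:a\le|\lambda_x|<2a\}$ has size $n$ with
$$an\ge1/(C\log m).\tag{B.3}$$
Exponents written $O(1)$ below do not depend on $C_0$.

*Step 1: small $n$.* Suppose $n<\Lambda^{225}$, so that $a\ge\Lambda^{-227}$. Choose $x'\in I$ and set
$$\Delta_r=\operatorname{sign}(\lambda_{x'})\,\Lambda^{232}m^{-1/2}\sin(\Lambda^2z_r(x'))\,\phi(x').$$
By (3.1), $\Delta\in\Theta$. By Lemma 4.2(c),
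$$\langle\Delta,Y(\lambda)\rangle\ge\Lambda^{232}(c\Lambda^{-2}a-4\mu)\ge2.$$

*Step 2: parameters for large $n$.* Now let $n\ge\Lambda^{225}$, and set
$$t=\lfloor\Lambda^{-220}\min(n,m)\rfloor,\qquad\delta=\tfrac14\Lambda^{-14}a\sqrt t.$$
Let $\eta$ be the power of two in $[16t/n,32t/n)$. By (3.1), these values satisfy the hypotheses of Lemmas 4.2(b) and 4.3. By (B.3),
$$1/\delta\le\Lambda^{O(1)}n/\sqrt t\le\Lambda^{O(1)}(\sqrt k+k/\sqrt m),\qquad\text{so}\qquad2/R\le\delta.$$

*Step 3: covering the polar set.* Let $K$ be the convex hull of the matrices
$$\frac8{\varepsilon\sqrt m}\,e\,\phi(x)^\top,\qquad x\in\mathcal N,\quad e\in\{0,\pm1\}^m\text{ with at most }Q\text{ nonzero entries}.$$
Then $\Theta$ is the intersection of the polar of $K$ with the ball of radius $R$. Hence, if $\max_{\Delta\in\Theta}\langle\Delta,Y(\lambda)\rangle<2$, then $Y(\lambda)$ lies within Frobenius distance $2/R$ of $2K$.

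The bound for the maximum of finitely many Gaussians shows that $K$ has Gaussian width at most $\Lambda^{O(1)}p/(\varepsilon\sqrt m)$. By Sudakov's inequality, $2K$ has a $\delta$-net $\mathcal M$ with
$$\frac{\log|\mathcal M|}{\gamma mt}\le\Lambda^{O(1)}\Big(\frac{pn}{\varepsilon mt}\Big)^2\le\Lambda^{O(1)}\Big(\frac p{\varepsilon m}+\frac{kp}{\varepsilon m^2}\Big)^2\le\frac1\Lambda.$$
This net does not depend on the $w_r$. It suffices to prove that $\|Y(\lambda)-M\|_F>2\delta$ for all $M\in\mathcal M$.

*Step 4: discretizing $\lambda$.* Keep $\lambda$ on $I$. Replace the rest by an average of $\lceil16/\delta^2\rceil$ signed point masses, sampled in proportion to $|\lambda_x|$ and scaled to the same total mass. A unit point mass contributes a matrix of Frobenius norm at most $2$, so some sample changes $Y$ by at most $\delta/2$. Then round all coefficients toward zero on a dyadic grid of mesh about $m^{-10}$.

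The resulting vector $\lambda'$ satisfies
$$\|\lambda'\|_1\le1,\qquad a\le|\lambda'_x|\le2a\ \text{ on }I,\qquad\|Y(\lambda)-Y(\lambda')\|_F\le\delta.$$
Its support is separated and has size at most $\min\{k,\Lambda^{O(1)}n^2/t\}$.

Each support point and its coefficient are described by $O(p\log m)$ bits. Treating $n\le m$ and $n>m$ separately, the logarithm of the number of possible pairs $(\lambda',I)$ is at most
$$\Lambda^{O(1)}\Big(\frac pm+\frac{kp}{m^2}\Big)\gamma mt\le\frac{\gamma mt}\Lambda.$$

*Step 5: the union bound.* Fix $(\lambda',I,M)$. Call neuron $r$ *bad* if $w_r$ is regular for $\lambda'$ and
$$\|F_{\lambda'}(w_r)-\sqrt m\,M_r\|\le\Lambda^{-13}a\sqrt t.$$
By Lemma 4.3 and independence, the probability of at least $c_1\gamma m/4$ bad neurons is at most $2^me^{-c_1\gamma mt/12}$.

Sum over the choices in Steps 3 and 4, and over the at most $m^3$ pairs $(a,n)$. Since $\gamma t\ge\Lambda^3$, with probability at least $1-m^{-2}$ every choice has fewer than $c_1\gamma m/4$ bad neurons.

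*Step 6: many neurons are regular.* By Lemma 4.2(b), at least $c_1\gamma m$ neurons satisfy the first regularity condition. By Lemma 4.2(a),
$$\sum_r\ \sum_{x:\,|z_r(x)|\le\Lambda^{14}\eta}|\lambda'_x|\le5\Lambda^{14}\eta m.$$
Markov's inequality and (B.3) show that, for all but $c_1\gamma m/2$ neurons, the inner sum is at most $C\Lambda^{14}\eta/\gamma\le\Lambda^{16}at$.

So at least $c_1\gamma m/2$ neurons are regular, and at least $c_1\gamma m/4$ of them are not bad. Therefore
$$\|Y(\lambda')-M\|_F\ge\sqrt{c_1\gamma/4}\;\Lambda^{-13}a\sqrt t\ge4\delta.$$
It follows that $\|Y(\lambda)-M\|_F\ge3\delta$ for every $M\in\mathcal M$, as required. ∎

### B.4 Near convexity

**Proof of Lemma 4.5.** Let $Z=\{r:|z_r(\tilde x)|\le1/m\}$. Lemma 4.2(a) gives $|Z|\le Q$. Since $R\le m^2$ and $\alpha=m^4$, every $\Delta$ with $\|\Delta\|_F\le R$ satisfies
$$|\Delta_r\cdot\phi(x)|/\alpha\le2m^{-2},\qquad\text{and also}\qquad|z_r(x)-z_r(\tilde x)|\le Cm^{-9}.$$
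So for $r\notin Z$, both neurons of pair $r$ have activation $g_r(\tilde x)$ on input $x$, throughout the ball.

Each of $f(\Delta;x)$ and $\nabla f(\Delta';x)\cdot\Delta$ therefore has the form
$$m^{-1/2}\sum_r\vartheta_r\,\Delta_r\cdot\phi(x),\qquad\vartheta_r\in[0,1],\quad\vartheta_r=g_r(\tilde x)\ \text{ for }r\notin Z.$$
Replacing $\phi(x)$ by $\phi(\tilde x)$ changes this by at most $CRm^{-10}\le\varepsilon/8$. Replacing $\vartheta_r$ by $g_r(\tilde x)$ on $Z$ then changes it by at most $\varepsilon/8$, by (4.1). The result is $\bar f(\Delta;\tilde x)$. ∎
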